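\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}_N}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{A Short Proof of the Connectedness Constraint for Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph that is learned under a sparsity penalty may fall apart into several components. Sundin, Venkitaraman, Jansson and Chatterjee showed that a convex constraint prevents this: a weighted graph on $N$ nodes is connected exactly when its Laplacian plus $\frac1N\one\one^\top$ is positive definite. The usual proof writes a quadratic form as a sum of squares and then determines where it vanishes. In this article, we read the result directly from the eigenvalue equation, at the nodes where the eigenvector is largest. We also replace the induction in their splitting result for distributed consensus by one trace inequality, which gives a stronger conclusion with the best possible constant.
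\end{abstract}

\section{Introduction}

Connectedness is required in many network problems, since separate components cannot exchange information. Its relation to the spectrum of the Laplacian $\bL$ is classical \cite{fiedler}, and the matrix $\bL+\frac1N\one\one^\top$ is a common tool in network design and graph learning \cite{ghosh,pavez}. Sundin et al.\ \cite{sundin} used this matrix to express connectedness as a convex constraint. They also showed that a sparsity penalty disconnects the optimal consensus graph when the constraint is absent. In this article we give simpler proofs of both results.

\subsection{Preliminaries and notations}

Throughout, a graph has node set $\mathcal V=\{1,\dots,N\}$ and a real symmetric adjacency matrix $\bA$ with non-negative entries, written $\bA\geq\mathbf 0$. Its edges are the pairs $(i,j)$ with $A_{ij}>0$, and self-edges are allowed. We call a set $S\subseteq\mathcal V$ \emph{closed} if $A_{ij}=0$ whenever $i\in S$ and $j\notin S$. The graph is \emph{disconnected} if it has a closed set other than $\emptyset$ and $\mathcal V$, and \emph{connected} otherwise.

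We write $\one$ for the all-ones vector, $\bI$ for the identity matrix and $\bar x=\frac1N\sum_i x_i$ for the mean of $\bx\in\mathbb R^N$. The eigenvalues of a symmetric matrix are $\lambda_1\geq\dots\geq\lambda_N$. Such a matrix is positive definite, written $\succ\mathbf 0$, exactly when all its eigenvalues are positive. The weighted Laplacian is $\bL=\mathrm{diag}(\bA\one)-\bA$, and we set
\begin{align*}
\bM=\bL+\frac1N\one\one^\top .
\end{align*}

\subsection{Problem statement}

The main result of \cite{sundin} is that connectedness is equivalent to $\bM\succ\mathbf 0$. Table~\ref{tab:proofs} lists the steps in known routes to this statement. Each of them first excludes negative eigenvalues and then examines the null space. We ask whether one step can do both. This article contributes the following:
\begin{enumerate}
\item We prove the equivalence from the formula for $\bM\bx$. One inequality treats negative and zero eigenvalues together and exhibits the set that disconnects the graph.
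\item We prove the consensus splitting result of \cite{sundin} without induction, and show that the graph has already lost all its links beyond the first nontrivial threshold given there.
\end{enumerate}

\begin{table*}[t]
\small
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{0.68\textwidth}|}
\hline
\textbf{Route} & \textbf{Steps}\\
\hline
Quadratic form \cite{sundin} & Derive the sum-of-squares identity for $\bx^\top\bL\bx$; propagate equality of entries through each component; use $\bar x=0$. For the converse, construct a test vector with zero mean.\\
Null space of $\bL$, e.g.\ \cite[Lemma 3.1]{raj} & Derive the same identity; show that the component indicators span the null space of $\bL$. To pass to $\bM$, split off the direction $\one$.\\
M-matrices \cite{bierkens}, \cite[Lemma 3.1]{anehila} & In a more general, non-symmetric setting: show that real eigenvalues are non-negative; then prove invertibility, under a condition supplied by Perron--Frobenius theory. This gives one direction.\\
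\hline
This article & Evaluate $\bM\bx=\lambda\bx$ where $\bx$ is largest. For the converse, apply $\bM$ to an indicator vector.\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Routes to the connectedness constraint.}
\label{tab:proofs}
\end{table*}

\section{Characterizing the connectedness of graphs}

Written out row by row, the definition of $\bM$ is
\begin{align}
\label{eq:row}
(\bM\bx)_i=\sum_j A_{ij}(x_i-x_j)+\bar x .
\end{align}
This is the only formula that we need.

\begin{proposition}[Connectedness constraint {\cite[Prop.~1]{sundin}}]
\label{prop:main}
Let $\bA\geq\mathbf 0$ be symmetric. Then $\bM\succ\mathbf 0$ if and only if the graph of $\bA$ is connected.
\end{proposition}

\begin{proof}
Suppose that $\bM\nsucc\mathbf 0$, so that $\bM\bx=\lambda\bx$ for some $\lambda\leq0$ and real $\bx\neq\mathbf 0$. Choose the sign of $\bx$ so that $\bar x\geq0$. Then $m=\max_i x_i$ is positive, and at each node of $S=\{i:x_i=m\}$ equation \eqref{eq:row} reads
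\begin{align*}
0\geq\lambda m=\sum_j A_{ij}(m-x_j)+\bar x .
\end{align*}
All terms on the right are non-negative, so all are zero. Thus $S$ is closed, and $S\neq\mathcal V$ because $\bar x=0<m$. The graph is disconnected.

Conversely, let $\bx$ be the indicator vector of a closed set other than $\emptyset$ and $\mathcal V$. Every term $A_{ij}(x_i-x_j)$ is zero, so \eqref{eq:row} gives $\bM\bx=\bar x\one=\bM(\bar x\one)$. As $\bx$ is not constant, $\bM$ is singular.
\end{proof}

The proof uses no sum-of-squares identity, no paths and no description of the null space of $\bL$. It also needs no prior knowledge that $\bL$ is semidefinite. Its one outside ingredient is the eigenvalue criterion for positive definiteness, which does not involve graphs.

Looking at the largest entries of an eigenvector is an old idea. It underlies the Gershgorin theorem, Taussky's theorem on irreducible diagonally dominant matrices \cite{taussky} and the maximum principle for harmonic functions of a Markov chain \cite[Ch.~1]{levin}. Those results apply naturally to $\bL$, whereas $\bM$ need not be diagonally dominant: for the unweighted path on five nodes its first row is $\frac15(6,-4,1,1,1)$. The choice $\bar x\geq0$ is what lets the idea work on $\bM$ directly. It gives the rank-one term the same sign as the edge terms, and the vanishing of that term then shows that $S\neq\mathcal V$.

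Since $\bM$ is affine in $\bA$, we recover the consequence drawn in \cite{sundin}: for each $\epsilon>0$, the conditions $\bA\geq\mathbf 0$ and $\bM\succeq\epsilon\bI$ define a convex set of connected graphs. We next turn to a problem in which this constraint is left out.

\section{Application to the consensus problem}

\subsection{Splitting of the graph}

In distributed consensus, $N\geq2$ nodes average their values by the iteration $\bx(t+1)=\bA\bx(t)$. The worst-case rate of convergence is $\mu(\bA)=\max\{\lambda_2(\bA),-\lambda_N(\bA)\}$ \cite{boyd}. Given a set $\mathcal E$ of permitted edges and $\eta>0$, the sparse design problem of \cite{gnecco,sundin} is
\begin{align}
\label{eq:consensus}
\begin{aligned}
\min_{\bA}\ \ & f(\bA)=\mu(\bA)+\eta\, s(\bA),\\
\text{subject to}\ \ & \bA=\bA^\top,\ \bA\geq\mathbf 0,\ \bA\one=\one,\\
& A_{ij}=0\ \text{ for }(i,j)\notin\mathcal E,
\end{aligned}
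\end{align}
where $s(\bA)=\sum_{i\neq j}A_{ij}=N-\tr(\bA)$. As in the proof in \cite{sundin}, self-edges are permitted, so that $\bI$ is feasible.

It is shown in \cite[Prop.~2]{sundin}, by induction on $k$, that a solution has at least $k$ components if $\eta>1/(N-k+1)$. That proof relies on the semidefiniteness of $\bL$ and on the fact that its nullity counts the components. Neither is needed for the following stronger statement.

\begin{proposition}[Complete splitting of the consensus graph]
\label{prop:split}
If $\eta>1/(N-1)$, then $\bI$ is the only solution of \eqref{eq:consensus}. In particular, for $k=1,\dots,N$, every solution has at least $k$ components if $\eta>1/(N-k+1)$.
\end{proposition}

\begin{proof}
Let $\bA\neq\bI$ be feasible, so that $s(\bA)>0$. Since $\bA$ is stochastic, $\lambda_1(\bA)=1$, and the other eigenvalues are at most $\mu(\bA)$. Summing them gives
\begin{align}
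\label{eq:trace}
N-s(\bA)=\tr(\bA)\leq1+(N-1)\mu(\bA).
\end{align}
Therefore
\begin{align*}
f(\bA)>\mu(\bA)+\frac{s(\bA)}{N-1}\geq1=f(\bI).
\end{align*}
The last claim is trivial for $k=1$. For $k\geq2$ its hypothesis implies $\eta>1/(N-1)$, and the graph of $\bI$ has $N$ components.
\end{proof}

Inequality \eqref{eq:trace} is a standard estimate, an averaged form of Fiedler's degree bound for the algebraic connectivity \cite{fiedler}. Complete splitting is obtained in \cite{sundin} only for $\eta>1$, a case attributed there to Gnecco et al.\ \cite{gnecco}. We rely on \cite{sundin} for that attribution and have not compared Proposition~\ref{prop:split} with the full text of \cite{gnecco} or of the later article \cite{gnecco2}.

\subsection{Sharpness of the threshold}

No constant smaller than $1/(N-1)$ works for all $\mathcal E$. To see this, permit every edge and suppose that $\theta=\eta(N-1)\leq1$. By \eqref{eq:trace} and $\mu(\bA)\geq0$, every feasible $\bA$ satisfies
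\begin{align*}
f(\bA)\geq\mu(\bA)+\theta\,(1-\mu(\bA))\geq\theta .
\end{align*}
The matrix $\frac1N\one\one^\top$ has $\mu=0$ and $s=N-1$, so it attains this bound. It is thus a solution, and its graph is connected.

\section{Conclusion}

The connectedness constraint of \cite{sundin} follows from one observation. If an eigenvector of $\bM$ has a non-positive eigenvalue and a non-negative mean, then the nodes where it is largest are cut off from the rest of the graph. For the consensus problem, a trace inequality replaces the induction of \cite{sundin} and lowers its threshold for complete splitting from $1$ to the sharp value $1/(N-1)$.

\begin{thebibliography}{99}

\bibitem{fiedler}
M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, pp.~298--305, 1973.

\bibitem{ghosh}
A.~Ghosh, S.~Boyd, and A.~Saberi, ``Minimizing effective resistance of a graph,'' \emph{SIAM Review}, vol.~50, no.~1, pp.~37--66, 2008.

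\bibitem{pavez}
E.~Pavez and A.~Ortega, ``An efficient algorithm for graph Laplacian optimization based on effective resistances,'' arXiv:2004.08451.

\bibitem{sundin}
M.~Sundin, A.~Venkitaraman, M.~Jansson, and S.~Chatterjee, ``A connectedness constraint for learning sparse graphs,'' in \emph{Proc. 25th European Signal Processing Conference (EUSIPCO)}, 2017, arXiv:1708.09021.

\bibitem{raj}
U.~Raj, S.~Bhattacharya, and P.~Kanhya, ``Nearest graph Laplacians with prescribed connected components: A convex framework for network reconstruction,'' arXiv:2608.18128.

\bibitem{bierkens}
J.~Bierkens and A.~Ran, ``A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable?'' arXiv:1312.2491.

\bibitem{anehila}
B.~Anehila and A.~C.~M. Ran, ``A note on a conjecture concerning rank one perturbations of singular M-matrices,'' arXiv:2007.11453.

\bibitem{taussky}
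O.~Taussky, ``A recurring theorem on determinants,'' \emph{Amer. Math. Monthly}, vol.~56, pp.~672--676, 1949.

\bibitem{levin}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{boyd}
S.~Boyd, P.~Diaconis, and L.~Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Review}, vol.~46, no.~4, pp.~667--689, 2004.

\bibitem{gnecco}
G.~Gnecco, R.~Morisi, and A.~Bemporad, ``Sparse solutions to the average consensus problem via $l_1$-norm regularization of the fastest mixing Markov-chain problem,'' in \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{gnecco2}
G.~Gnecco, R.~Morisi, and A.~Bemporad, ``Sparse solutions to the average consensus problem via various regularizations of the fastest mixing Markov-chain problem,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~2, no.~3, pp.~97--111, 2015.

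\end{thebibliography}
\end{document}
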